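# Supergeo Design: Tight Running Times for Generalized Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Supergeo design partitions $N$ geographic units into groups of between $\ell$ and $u$ units and splits each group into two sides with nearly equal totals. Chen et al. (2023) proved that the problem is NP-hard for $\ell=u=3$. We prove NP-hardness for every size range with $u\ge3$, and we determine the exponent of the running time whenever $u\le5$ or $\ell=u$ is odd. For integer values up to $W$, an optimal design can be found in time $2^{W^{1+o(1)}}\mathrm{poly}(N)$, and in time $2^{W^{1/2+o(1)}}\mathrm{poly}(N)$ if groups of four are allowed. In the ranges above these exponents are optimal, even for distinguishing zero loss from loss $\Omega(N)$, unless 3SAT with $m$ clauses can be solved in time $2^{m^{1-\delta}}$ for some $\delta>0$. For $\ell=2$ and $u\le5$ we also give additive approximation schemes with optimal exponents.

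## 1 Introduction

Geographic experiments typically involve few units (*geos*) of very different sizes, so some geos have no good partner in a matched pairs design. Chen et al. (2023) address this by matching unions of geos, called *supergeos*, against each other. Their theorem states that finding the best such design is strongly NP-hard when every matched group has exactly three geos. Their experiments use groups of two to four geos, a range the theorem does not cover. The theorem also leaves open how much time an exact or nearly optimal design requires. Shaw (2025) later proposed a scalable heuristic, with a guarantee under clustering assumptions on the data.

More is known about related partition problems. Numerical three-dimensional matching remains strongly NP-hard when two classes equal $\{1,\dots,n\}$ (Yu et al., 2004). It is also hard with a constant gap and perfect completeness (Chen and Hall, 2026). Dhar et al. (2026) give a linear-size reduction to 3-Partition with polynomially bounded numbers. The closest earlier work concerns scheduling. Chen, Jansen and Zhang (2014) give a reduction with almost linear numbers, and Chen, Tao and Verschae (2022) use progression-free sets to obtain tight bounds for load balancing. Our reduction for odd group sizes follows their general plan.

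Groups of four behave differently. Any set of much more than $\sqrt W$ integers in $\{1,\dots,W\}$ contains a balanced quadruple. We show that this abundance can be used by an exact algorithm, and that it is the only saving available.

**Contributions.**

- We extend strong NP-hardness from $\ell=u=3$ to every range with $u\ge3$.
- For every such range we prove a conditional time lower bound with a linear gap in the loss. Its exponent in $W$ is $1$ if $\ell=u$ is odd and $1/\lfloor u/2\rfloor$ otherwise.
- We give an exact algorithm with exponent $1/a$ whenever groups of size $2^a$ are allowed, and a corresponding additive approximation scheme.
- The bounds for exact design match for all $u\le5$ and all odd $\ell=u$. This includes the range in the theorem of Chen et al. and the range in their experiments. In the remaining ranges a gap remains.

**Structure of the paper.** Section 2 fixes the model. Section 3 states the results and describes the algorithm, and Section 4 lists open questions. The remaining proofs are in the appendices.

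## 2 Model

Let $\mathcal G$ be a set of $N$ geos with positive rational values $Z_g$, and let $Z_{\max}$ be the largest value. For $G\subseteq\mathcal G$ put $Z_G=\sum_{g\in G}Z_g$ and
$$\mathrm{score}(G)=\min_{G=G_+\sqcup G_-}(Z_{G_+}-Z_{G_-})^2 .$$
A group is *balanced* if its score is zero.

Fix constants $2\le\ell\le u$ with $u\ge3$. A *design* is a partition of $\mathcal G$ into groups with sizes in $[\ell,u]$. Its *loss* is the sum of the scores, and $\mathrm{OPT}$ is the least loss of a design. In the homogeneous model of Chen et al., the loss is proportional to the variance of the estimator. As in their experiments, we impose no minimum number of groups. An *integer instance* has all values in $\{1,\dots,W\}$, where $W\ge2$.

**Complexity assumption.** Our time lower bounds use the following hypothesis.

**Assumption 1 (Weak ETH).** There is no $\delta>0$ such that 3SAT with $m$ clauses can be solved in time $O(2^{m^{1-\delta}})$.

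The name, and the equivalence with the formulation in terms of variables, can be found in MIT Hardness Group et al. (2026). That paper also discusses the recently reported failure of the stronger exponential time hypothesis, which we do not use.

## 3 Algorithm

### 3.1 Hardness

Define
$$h=\begin{cases}1&\text{if $\ell=u$ is odd},\\ \lfloor u/2\rfloor&\text{otherwise}.\end{cases}$$

**Theorem 2 (Hardness).** *For every fixed range $[\ell,u]$:*

*(a) Deciding whether $\mathrm{OPT}=0$ is strongly NP-hard.*

*(b) Under Assumption 1, for every $\delta\in(0,1/2)$ there is $c>0$ with the following property. No algorithm with running time $O(2^{N^{1-\delta}})$ distinguishes $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge cN$ on integer instances with $u\mid N$ and $W\le N^{h+\delta}$.*

The case $\ell=u=3$ of part (a) is the theorem of Chen et al. We prove part (a) in Appendix B and part (b) in Appendix C.

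**Corollary 3.** *Let $0<\delta<1/(2h)$. Under Assumption 1:*

*(i) no algorithm decides whether $\mathrm{OPT}=0$ in time $2^{W^{1/h-\delta}}\mathrm{poly}(N)$;*

*(ii) no algorithm, given $\varepsilon$, finds a design of loss at most $\mathrm{OPT}+\varepsilon Z_{\max}^2$ in time $N^{O(\varepsilon^{-1/(2h-1)+\delta})}$.*

*Proof.* Apply Theorem 2(b) with $\delta/4$. Its instances satisfy $W^{1/h-\delta}\le N^{1-\delta/2}$, which gives (i). For (ii), take $\varepsilon=\frac c2N^{1-2h-\delta/2}$. Then $\varepsilon Z_{\max}^2<cN$ and $\varepsilon^{-1/(2h-1)+\delta}=O(N^{1-\delta/2})$. ∎

### 3.2 Dynamic programming formulation

**Theorem 4 (Algorithms).**

*(a) Integer instances can be solved optimally in time $2^{O(W\log W)}\mathrm{poly}(N)$.*

*Suppose in addition that $\ell\le2^a\le u$ for an integer $a\ge1$.*

*(b) Integer instances can be solved optimally in time $2^{O(W^{1/a}\log^2W)}+\mathrm{poly}(N)$.*

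*(c) For every feasible instance and $\varepsilon\in(0,1/2)$, a design of loss at most $\mathrm{OPT}+\varepsilon Z_{\max}^2$ can be found with $N^{O(\varepsilon^{-1/(2a-1)}\log(1/\varepsilon))}$ arithmetic operations.*

Parts (b) and (c) rest on a structural fact. Sort the geos by value, breaking ties arbitrarily. The *width* of a design is the largest number of groups that meet both a prefix of this order and its complement.

**Lemma 5 (Narrow designs).** *Let $\ell\le2^a\le u$, let $k\ge2$ be an integer, and consider a feasible instance with all values in $[0,w)$. Some design has width $O(k\log k)$ and loss at most $\mathrm{OPT}+2w^2k^{1-2a}$. If the values are integers and $w\le k^a$, some optimal design has width $O(k\log k)$.*

The algorithm builds a design by repeatedly choosing the group of the first uncovered geo. A state consists of that geo and the set of later geos that are already covered. For a design of width $O(k\log k)$, this set always has size $O(k\log k)$. A shortest path through all such states is therefore at least as good as the design of Lemma 5, and it can be computed with $N^{O(k\log k)}$ operations. Appendix A proves Lemma 5 and completes the proof of Theorem 4.

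### 3.3 Tight running times

Theorem 4 gives the running times below, up to factors polynomial in $N$. By Corollary 3, under Assumption 1 none of the exponents of $W$ or $1/\varepsilon$ can be decreased by a constant. Every range with $u\le5$ appears in the table.

| Group sizes | Optimal design, integer values | Additive error $\varepsilon Z_{\max}^2$ |
|---|---|---|
| $\ell=u$ odd | $2^{W^{1+o(1)}}$ | lower bound only |
| $\ell=2,\ u=3$ | $2^{W^{1+o(1)}}$ | $N^{(1/\varepsilon)^{1+o(1)}}$ |
| $\ell\le4\le u\le5$ | $2^{W^{1/2+o(1)}}$ | $N^{(1/\varepsilon)^{1/3+o(1)}}$ |

At a fixed numerical precision, allowing groups of four thus makes the problem easier, although it enlarges the search space. The constants in our algorithms are large, and we do not propose them as replacements for mixed-integer programming in practice.

## 4 Future work

- For $\ell=2$ and $u\ge6$ we show only that the optimal exponent of $W$ lies between $1/\lfloor u/2\rfloor$ and $1/\lfloor\log_2u\rfloor$. We expect the lower value to be correct.
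- It is open whether the approximation schemes can be made to run in time $f(\varepsilon)\,\mathrm{poly}(N)$ with the same exponents.

## Appendix A Proof of the running time bounds

We combine repeated differencing (Karmarkar and Karp, 1982; see also Wagner, 2002) with the Chevalley–Warning theorem, used in the style of Alon et al. (1984). We need the following form of that theorem. If polynomials in $m$ variables over $\mathbb F_2$ vanish at $0$ and their degrees sum to less than $m$, then they have a nonzero common root.

**Reducible sets.** Let $J$ be a half-open interval. A set of geos with values in $J$ is *$J$-reducible* if the following $a$ rounds can be carried out. Initially the items are the geos and the current interval is $J$. In round $i$:

1. Cut the current interval into $k$ equal half-open cells.
2. Pair up all items, with the two members of each pair in the same cell.
3. Replace each pair by one item whose value is their absolute difference. The current interval becomes $[0,|J|/k^i)$.

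A disjoint union of $J$-reducible sets is $J$-reducible. Each final item is a group of $2^a$ geos, and its value is a signed sum of their values. In the last round we may pair the items of each cell consecutively in sorted order, so that each cell contributes at most $(|J|/k^a)^2$ to the loss. Hence:

> **(R)** A $J$-reducible set can be partitioned into groups of size $2^a$ with total score at most $|J|^2k^{1-2a}$. If the values are integers and $|J|\le k^a$, the total score is zero.

**Lemma 6.** *There is a constant $K=K(a,u)$ with the following property. Let $J_0,J_1$ be disjoint half-open intervals, and take any family of disjoint groups of size at most $u$ with values in $J_0\cup J_1$. Then some subfamily omits at most $Kk$ groups, and for $s=0,1$ its geos with values in $J_s$ form a $J_s$-reducible set.*

*Proof.* Call a subfamily *good* if both of its sets are reducible. Disjoint unions of good subfamilies are good. It therefore suffices to find a nonempty good subfamily among any $m>Kk$ groups.

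Give each group a variable in $\mathbb F_2$, and call its geos *present* if that variable is $1$. Put
$$d_1=1,\qquad r_i=2au\,d_i^2,\qquad d_{i+1}=d_ir_i .$$
For each round $i$ we define at most $umd_i$ *candidates*. Each has a fixed side $s$ and a fixed value. Its presence is a function of at most $d_i$ variables that vanishes at $0$, and is hence a polynomial of degree at most $d_i$. The candidates of round $1$ are the geos.

Round $i$ has $2k$ cells, $k$ on each side. Split the candidates in each cell into ordered batches of size $r_i$, with at most one smaller batch per cell. There are at most $2k+umd_i/r_i$ batches. For each batch, impose the equation that an even number of its candidates are present. This equation has degree at most $d_i$.

Within a batch, pair the first present candidate with the second, the third with the fourth, and so on. The candidates of round $i+1$ are all pairs of candidates from a common batch, with the absolute difference as value. Such a pair is present when the rule just given selects it. There are at most $umd_ir_i$ pairs, and the presence of each depends on at most $d_ir_i$ variables, as required.

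The degrees of all the equations sum to at most
$$\sum_{i=1}^a d_i\Big(2k+\frac{umd_i}{r_i}\Big)=2k\sum_{i=1}^ad_i+\frac m2 .$$
This is less than $m$ if we take $K=4\sum_{i\le a}d_i$. So there is a nonzero common root. At this root every round pairs up all present candidates, and the selected subfamily is good. ∎

*Proof of Lemma 5.* Start from an optimal design and put $D=\lceil2a\log_2k\rceil$. We process the dyadic subintervals of $[0,w)$ in order of depth $i=0,\dots,D$.

For an interval $J$ of depth $i<D$, consider the current groups that lie in $J$ and meet both of its halves. By Lemma 6 and (R), all but $Kk$ of them can be replaced by groups of size $2^a$, each lying within one half. The loss grows by at most $2(w2^{-i-1})^2k^{1-2a}$. Summed over all these intervals, the increase is at most $w^2k^{1-2a}$.

Now let $J$ have depth $D$. Among any $2^a$ groups, some nonempty subfamily has total size divisible by $2^a$. We can therefore dissolve all but fewer than $2^a$ of the groups lying in $J$, and cut their geos into consecutive blocks of size $2^a$. With alternating signs, the imbalance of a block is at most its range. So the blocks cost at most $|J|^2$ together, and at most $w^22^{-D}\le w^2k^{-2a}$ over all $J$.

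If the values are integers and $w\le k^a$, every new group is balanced. For the first step this follows from (R), and for the second from $|J|\le1$.

Finally, fix a prefix of the sorted order, with last geo $g$. If a group meets the prefix and its complement, then the smallest dyadic interval of depth at most $D$ containing the group also contains $Z_g$. There is one such interval at each depth. It accounts for at most $Kk$ of these groups if its depth is below $D$, and for at most $2^a$ if its depth is $D$. The width is at most $KkD+2^a$. ∎

*Proof of Theorem 4.* For (c), run the dynamic program with $w=2Z_{\max}$ and $k=\lceil(8/\varepsilon)^{1/(2a-1)}\rceil$.

For (b), we first reduce $N$. The *pattern* of a group is its multiset of values, and there are at most $(W+1)^u$ patterns. Suppose a value $v$ occurs at least $2^au(W+1)^u$ times. In any design, some pattern containing $v$ then occurs $2^a$ times. These $2^a$ groups can be rearranged into balanced groups, each consisting of $2^a$ equal values. So we may set aside $2^a$ copies of $v$ as a group without changing feasibility or $\mathrm{OPT}$. Repeating this leaves $N\le W^{O(1)}$. Now run the dynamic program with $k=\lceil(W+1)^{1/a}\rceil$ and $w=k^a$.

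For (a), write an integer program with one nonnegative variable for each pattern of admissible size and one equation for each value. Eisenbrand and Weismantel (2020) solve such programs, with $q$ equations, coefficients at most $\Delta$ and right-hand side $b$, in time $(q\Delta)^{O(q)}\|b\|_\infty^2$ times the number of variables. Here $q=W$, $\Delta=u$ and $\|b\|_\infty\le N$. ∎

## Appendix B Proof of NP-hardness

The following conventions are used in all our reductions.

**Vectors.** We describe values as integer vectors with a positive first coordinate. Suppose coordinate $i$ is at most $R_i$ in absolute value. We encode the vectors in mixed radix with bases $2uR_i+1$, taking the first coordinate as most significant. The resulting integers are positive and at most $\prod_i(2uR_i+1)$. A signed sum of at most $u$ of them vanishes exactly when it vanishes in every coordinate.

**Light and heavy geos.** The first coordinate is $1$ for a *light* geo and $u-1$ for a *heavy* geo. If the two sides of a balanced group have different numbers of heavy geos, their numbers of light geos differ by at least $u-1$. A balanced group of size at most $u$ is therefore of one of two kinds:

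- *standard*: one heavy geo against $u-1$ light geos;
- *symmetric*: the two sides have equally many heavy geos and equally many light geos.

**Tags.** Number a collection of objects by $\tau=1,2,\dots$, and put $\mathrm{tag}(\tau)=(1,\tau,\dots,\tau^{u^2})$. By Newton's identities, a multiset of at most $u^2$ objects is determined by the sum of its tags.

*Proof of Theorem 2(a).* In numerical three-dimensional matching we are given sets $X,Y,T$ of equal size, integer sizes $s(\cdot)$ and a target $B$. We must partition the elements into triples $(x,y,t)$ with $s(x)+s(y)+s(t)=B$. This is strongly NP-hard even if the sizes in $T$ are distinct (Yu et al., 2004). Create the following geos:

- $(1,1,0,s(x),0)$ for $x\in X$, and $(1,0,1,s(y),0)$ for $y\in Y$;
- for $t\in T$, a heavy geo $(u-1,1,1,B-s(t),(u-3)\,\mathrm{tag}(t))$ and $u-3$ *helpers* $(1,0,0,0,\mathrm{tag}(t))$.

The encoded values are polynomially bounded. A solution gives a design of balanced groups of size $u$.

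Conversely, suppose a symmetric balanced group has heavy geos $t$ and $t'$ on opposite sides. By the tags, all helpers of each lie on the side of the other. This accounts for $2u-4$ geos. Any further geos would bring the size to at least $2u-2>u$. The fourth coordinate then gives $s(t)=s(t')$, a contradiction.

So in a design of loss zero every heavy geo $t$ lies in a standard group. That group contains exactly one $x$ and one $y$, and $s(x)+s(y)+s(t)=B$. ∎

## Appendix C Proof of the lower bound

Fix an integer $d\ge2$. In this appendix, constants in $O(\cdot)$ may depend on $u$ and $d$, but **the exponent in $p^{O(1)}$ depends only on $u$**.

**Proposition 7.** *There are $C=C(u)$ and $c=c(u,d)>0$ with the following property. From a 3CNF formula with $m$ clauses, $m$ large, one can compute a prime $p$ with $m\le p^d\le m\,\mathrm{polylog}\,m$ and a list of at most $2^{p^C}$ integer instances, each in polynomial time. Every instance has $N=\Theta(p^d)$, $u\mid N$ and $W\le p^{hd+C}$. If the formula is satisfiable, some instance has $\mathrm{OPT}=0$. Otherwise every instance has $\mathrm{OPT}\ge cN$.*

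To deduce Theorem 2(b), take $d>2C/\delta$. Then $W\le N^{h+\delta}$ and $p^C=O(N^{\delta/2})$. Running the supposed algorithm on the whole list decides 3SAT in time $2^{O(N^{1-\delta})}$, where $N\le m\,\mathrm{polylog}\,m$. This contradicts Assumption 1. It remains to prove the proposition.

### C.1 Local three-dimensional matching

An instance of three-dimensional matching (3DM) has three vertex classes of equal size and a set of triples $(x,y,z)$ with one vertex from each class.

**Lemma 8.** *In polynomial time one can compute a prime $p\equiv1\pmod{h+1}$ with $m\le p^d\le m\,\mathrm{polylog}\,m$, a 3DM instance with $\Theta(p^d)$ vertices, and addresses $\alpha(v)\in\{0,\dots,p-1\}^d$ such that:*

1. *every vertex lies in between one and six triples, and every address holds $O(1)$ vertices;*
2. *every triple has a direction $k\in\{1,\dots,d\}$ such that its three addresses agree outside coordinate $k$;*
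3. *a triple is determined by its vertices $x$ and $y$;*
4. *if the formula is satisfiable there is a perfect matching, and otherwise every matching misses $\Omega(p^d)$ vertices.*

*Proof.* We use the quasi-linear PCP theorem of Dinur (2007), with the degree reduction of Papadimitriou and Yannakakis (1991). It turns the formula into one with $M$ clauses of three literals, where $m\le M\le m\,\mathrm{polylog}\,m$ and each variable occurs $O(1)$ times. Satisfiable formulas stay satisfiable. For unsatisfiable ones, every assignment violates $\Omega(M)$ clauses.

Next apply the reduction of Garey and Johnson (1979), with spare vertices collected clause by clause. A variable with $j$ occurrences gets the triples $(x_i,y_i,z_i)$ and $(x_{i+1},y_i,\bar z_i)$ for $i\in\mathbb Z_j$. If all its $x_i$ and $y_i$ are covered, these triples leave free either all $z_i$ ("true") or all $\bar z_i$ ("false"). Each clause gets three new pairs $(x,y)$. The first pair forms a triple with each of the three vertices $z_i$ or $\bar z_i$ that represent the literals of the clause. The other two pairs form triples with all six vertices $z_i,\bar z_i$ of its occurrences.

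Each class has $6M$ vertices. A satisfying assignment gives a perfect matching. A matching missing $q$ vertices gives an assignment violating $O(q)$ clauses.

By the prime number theorem in progressions, choose $p\equiv1\pmod{h+1}$ with $6M\le p^d=O(M)$. Give the vertices of each class distinct addresses. By König's edge-colouring theorem, the pairs $(\alpha(x),\alpha(z))$ arising from triples split into six partial permutations of the addresses. Every permutation of the addresses is a product of $L=2d-1$ permutations that each change only one coordinate (Beneš, 1965). So each triple $e=(x,y,z)$ obtains a walk of $L$ such steps from $\alpha(x)$ to $\alpha(z)$, and each address is visited $O(1)$ times in total.

Put $x^0=x$. At the $i$th address of the walk, for $i=1,\dots,L$, create vertices $x^i,y_i',z_i'$, and add the triples
$$(x^{i-1},y_i',z_i')\quad\text{and}\quad(x^i,y_i',z_i').$$
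Build a chain $y^0,\dots,y^L$ from $y$ in the same way, and replace $e$ by $(x^L,y^L,z)$. Properties 1–3 now hold.

If all new vertices of a chain are covered, the chain covers its original vertex exactly when the replacement of $e$ is used. Perfect matchings therefore extend to the new instance. Conversely, a matching missing $q$ vertices gives an original matching missing at most $3q$, by discarding the triples whose chains are not fully covered. ∎

**Labels and types.** We use the following device in two hypergraphs of bounded degree and rank. Colour the edges with $O(1)$ colours so that distinct edges meeting a common edge get distinct colours. The *label* of an edge is its colour together with further data specified below. The *type* of a vertex includes the set of labels of its edges. Then:

> **(L)** If two vertices lie in exactly one common edge, its label is the only label shared by their types.

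Indeed, an edge through the first vertex and an edge through the second both meet the common edge. If they have the same colour they coincide, and so they equal the common edge.

We write $\mathrm{tag}(v)$ for the tag of the type of $v$. There will be $p^{O(1)}$ types, so tags enlarge $W$ by a factor $p^{O(1)}$. Number the vertices at each address by an *index* $\iota(v)=O(1)$.

### C.2 The case $h=1$

Here $u$ is odd, and all groups have size $u$, except that pairs may be allowed when $u=3$.

The label of a triple records its colour, its direction $k$, and the index and $k$th address coordinate of each of its three vertices. The type of $v$ records its set of labels, its class, $\iota(v)$ and $\|\alpha(v)\|^2$. The norm is used as in Behrend (1946).

Put $\phi(v)=(\alpha(v),\mathrm{tag}(v))$ in the first two classes and $\phi(z)=(2\alpha(z),\mathrm{tag}(z))$ in the third. The *offset* of a triple $e=(x,y,z)$ is
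$$\beta_e=\phi(x)+\phi(y)-\phi(z).$$
Its address part is determined by the label of $e$, so there are only $p^{O(1)}$ different offsets.

Let $E$ be the set of triples and $n$ the size of a class. Create:

- a heavy geo $(u-1,\phi(x)+\phi(y))$ for every triple $(x,y,z)$;
- a geo $(1,\phi(v))$ for every vertex $v$ in the first two classes;
- $\deg z-1$ copies of $(1,\phi(z))$ for every vertex $z$ in the third class;
- $|E|-n$ geos of the form $(1,\beta_e)$;
- $(u-3)|E|$ fillers $(1,0)$.

The list has one instance for each possible multiset of offsets. Thus $N=u|E|$, $W\le p^{d+O(1)}$, and there are $2^{p^{O(1)}}$ instances.

**Completeness.** Given a perfect matching, group the heavy geo of each matched triple with its $x$ and $y$. Group every other heavy geo with its offset and a copy of its $z$. Add $u-3$ fillers to each group. For the right multiset of offsets, this is a design of loss zero.

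**Soundness.** We first show that if $x,y$ belong to a triple $e$, and $x',y'$ are vertices of the first two classes, then
$$\phi(x)+\phi(y)=\phi(x')+\phi(y')\ \Longrightarrow\ x'=x,\ y'=y. \tag{1}$$
The tags show that $x',y'$ have the types of $x,y$. Write $\alpha(x')=\alpha(x)+\omega$ and $\alpha(y')=\alpha(y)-\omega$, and let $k$ be the direction of $e$. The type of $x'$ contains the label of $e$, so $\omega_k=0$. Hence $\omega$ is orthogonal to $\alpha(x)-\alpha(y)$, and
$$0=\|\alpha(x')\|^2+\|\alpha(y')\|^2-\|\alpha(x)\|^2-\|\alpha(y)\|^2=2\|\omega\|^2 .$$
The addresses and indices agree, which proves (1).

By (1) and property 3, the heavy values are distinct. Symmetric groups have even size, so a balanced group containing the heavy geo of $e=(x,y,z)$ must be standard. Count the types of each class in its tag equation. Apart from fillers, the light geos are either one vertex from each of the first two classes, or one offset $\beta_f$ and one vertex $z'$ from the third class.

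In the first case these vertices are $x$ and $y$ by (1), and we call $e$ *on*.

In the second case the first two vertices of $f$ have the types of $x$ and $y$, and $z'$ has the type of the third vertex of $f$. By (L), $f$ and $e$ have the same label. So $\iota(z')=\iota(z)$, and $\beta_f$ and $\beta_e$ have the same address part. The address equation then gives $\alpha(z')=\alpha(z)$. Hence $z'=z$.

Suppose a design has $q$ unbalanced groups. They contain at most $uq$ heavy geos. Since $z$ has only $\deg z-1$ copies, all but at most $uq$ vertices $z$ lie in a triple that is on. Choosing one such triple for each of them gives a matching missing at most $3uq$ vertices. For an unsatisfiable formula, Lemma 8 gives $q=\Omega(N)$. Each unbalanced group has score at least $1$, which proves Proposition 7 for $h=1$.

### C.3 The case $h\ge2$

We must now exclude accidental relations with up to $h$ terms on each side, while using numbers of size only about $N^h$. Placing the vertices on a moment curve excludes them, a classical construction (see Lindström, 1969). The difficulty is to keep enough intended relations. We obtain these from regular polygons.

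Put $r=h+1$, so that $3\le r\le u-1$. Let $\zeta\in\mathbb F_p$ have order $r$. Identify the field $\mathbb F=\mathbb F_{p^{d+3}}$ with $\mathbb F_p^{d+3}$ as a vector space. There are $d$ address coordinates, two spare coordinates and one marker coordinate. Let $A_k$ be the subspace spanned by address coordinate $k$ and the two spare coordinates, so $|A_k|=p^3$.

**Polygons and cubes.** A *polygon* is a pair $(b,t)\in\mathbb F^2$ in which the *centre* $b$ has marker $0$ and $t$ has marker $1$. Its *points* are $b+\zeta^it$ for $i=1,\dots,r$. The $i$th point has marker $\zeta^i$. Hence points in different positions never coincide, and two points of a polygon determine it.

Let $D_j=(-\zeta^j,1)$. Adding $sD_j$ to a polygon moves its $i$th point by $(\zeta^i-\zeta^j)s$, and in particular fixes its $j$th point. The *cube* with base $P$ and sides $s_1,\dots,s_r\in A_k$ has the corners
$$P_I=P+\sum_{j\in I}s_jD_j,\qquad I\subseteq\{1,\dots,r\}.$$
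The polygons $P_I$ and $P_{I\cup\{i\}}$ share their $i$th point. So the corners and points of a cube correspond to the nodes and edges of the hypercube graph $Q_r$. Such cubes are the switching components of discrete tomography (see Gardner et al., 1999).

**Gadgets.** Give each 3DM vertex $v$ the *terminal* polygon $P^v=(0,t_v)$, where $t_v=(\alpha(v),\iota(v),0,1)$. Distinct terminals have no common point.

Let $v_1,v_2,v_3$ be the vertices of a triple with direction $k$. Their terminals lie in one coset of $A_k^2$. The gadget of the triple consists of four cubes with sides in $A_k$:

- a *central* cube with base in this coset, whose corners at $\emptyset$, $\{1,2\}$ and $\{1,3\}$ we call $C_1,C_2,C_3$;
- for $j=1,2,3$, a *link* cube with base $P^{v_j}$ whose corner at $\{1,2,3\}$ is $C_j$.

**Lemma 9.** *For large $p$, all gadgets can be chosen in polynomial time so that no points coincide other than those identified by the construction.*

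*Proof.* Place all terminals first and then add the gadgets one at a time. Choose the base and sides of the central cube uniformly. Given this choice, choose the sides of the three link cubes independently and uniformly, subject to their constraints.

The vectors $D_1,D_2,D_3$ are pairwise nonparallel. So the map $(s_1,s_2,s_3)\mapsto\sum_js_jD_j$ sends $A_k^3$ onto $A_k^2$. Its kernel is $\{(\mu_1\sigma,\mu_2\sigma,\mu_3\sigma):\sigma\in A_k\}$, with all $\mu_j\in\mathbb F_p$ nonzero. We check three kinds of coincidence.

*Within a cube.* Each $C_j$ is uniform on the coset, so the sides of any single cube are independent and uniform. Two formally different $i$th points of that cube differ by a nontrivial linear combination of its sides. They coincide with probability $p^{-3}$.

*Between the cubes of a gadget.* Consider a point of the $j$th link cube that belongs to neither $P^{v_j}$ nor $C_j$. Write it as the $i$th point of $P_I$ with $i\notin I$. We claim that it is uniform on a coset of $A_k$, even after conditioning on the other cubes.

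If $I\not\subseteq\{1,2,3\}$, the point depends on an unconstrained side. Otherwise $I$ is a nonempty proper subset of $\{1,2,3\}\setminus\{i\}$, and the kernel parameter $\sigma$ has coefficient $\sum_{l\in I}\mu_l(\zeta^i-\zeta^l)$. The corresponding sum over all of $\{1,2,3\}\setminus\{i\}$ is zero and consists of at most three terms, all nonzero. So the coefficient is plus or minus a single term, and the claim follows. Each coincidence of this kind therefore has probability at most $p^{-3}$.

*With earlier points.* Every new $i$th point, including those of the central cube, is uniform on $\zeta^it_{v_1}+A_k$. An earlier gadget with direction $k'$ can meet this coset only if its addresses agree with $\alpha(v_1)$ outside coordinates $k$ and $k'$. Thus $O(p^2)$ earlier points, terminal points included, lie in the coset. A new point hits one of them with probability $O(1/p)$.

A gadget has $O(1)$ points, so a valid choice exists. Exhaustive search finds one. ∎

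Let $\mathcal H$ be the $r$-uniform hypergraph on all these points whose edges are the corners of the cubes, except the terminals and the polygons $C_j$. It has $\Theta(p^d)$ points and degree at most six. All its edges have centres in $\bigcup_kA_k$.

Call a point *private* if it does not belong to a terminal. Each private point lies in exactly two edges of its gadget. Joining those two edges defines a graph on the edges of the gadget. This graph arises from $Q_r$ by substituting, for each $C_j$, a copy of $Q_r$ with two nodes deleted. It is connected because $Q_r$ is 3-connected. It is bipartite according to the parity of $|I|$, since a point of $C_j$ joins an odd central corner to an even link corner.

A matching that covers all private points of a gadget therefore uses exactly its even edges or exactly its odd edges. The even edges cover no terminal point. The odd edges cover all three terminals completely. It follows that:

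- a perfect 3DM matching gives a perfect matching of $\mathcal H$;
- a matching of $\mathcal H$ missing $q$ points gives a 3DM matching missing at most $3q$ vertices, by keeping the fully covered gadgets that use their odd edges.

The number of points is divisible by $r$, because the terminals and the even edges partition them. Denote it by $rn$.

**The instances.** The label of an edge of $\mathcal H$ consists of its colour and its centre. The type of a point is its set of labels. For a point $\xi$, write
$$\psi(\xi)=(\xi,\xi^2,\dots,\xi^h)$$
as a vector of $h(d+3)$ integers in $\{0,\dots,p-1\}$. Put $\phi(\xi)=(\psi(\xi),\mathrm{tag}(\xi))$. Create:

- a *point geo* $(1,\phi(\xi))$ for each point $\xi$;
- $(u-1-r)n$ fillers $(1,0)$;
- $n$ heavy geos, each of the form $(u-1,\sum_{\xi\in f}\phi(\xi))$ for some edge $f$.

The list has one instance for each possible multiset of heavy values. If $f$ has centre $b$, then $\sum_i(b+\zeta^it)^j=rb^j$ for $1\le j\le h$. Thus
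$$\sum_{\xi\in f}\psi(\xi)\equiv r\,\psi(b)\pmod p. \tag{2}$$
Each integer coordinate on the left lies in $[0,rp)$, so it has at most $r$ possible values once $b$ is known. Hence there are only $p^{O(1)}$ heavy values and $2^{p^{O(1)}}$ instances. Also $N=un$ and $W\le p^{hd+O(1)}$. A perfect matching of $\mathcal H$ gives a design of loss zero in one of the instances.

**Lemma 10.** *If a balanced group of size at most $u$ contains a point geo, then its point geos form an edge of $\mathcal H$.*

*Proof.* Suppose first that the group is standard, and that its heavy geo comes from an edge $f$ with centre $b$. By the tags, the group contains exactly $r$ points $\xi_1,\dots,\xi_r$, and they have the types of the points of $f$. By (2), their first $r-1$ power sums in $\mathbb F$ equal those of $r$ copies of $b$. Since $p>r$, Newton's identities give
$$\prod_i(T-\xi_i)=(T-b)^r-(\xi_1-b)^r .$$
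The type of $\xi_1$ contains the label of $f$, so $\xi_1$ lies in an edge with centre $b$. The points of that edge are the roots of the right-hand side. They are therefore $\xi_1,\dots,\xi_r$.

Now suppose that the group is symmetric, with $j$ heavy geos on each side. Associate an edge with each heavy geo. By the tags, both sides have the same number $j'\ge1$ of point geos, and $j+j'\le h$. The two sides also give the same multiset of types, where a heavy geo contributes the $r$ types of its edge.

Fix a label and count, on each side, the types that contain it. An edge with that label contributes $r$. By (L), any other edge contributes at most $1$, and so does any point geo. Since $j+j'<r$, the two sides have equally many edges with that label.

The two sides thus have the same multiset of centres, and by (2) the heavy contributions to $\psi$ cancel modulo $p$. So the two sets of $j'\le h$ points have the same first $h$ power sums. By Newton's identities they are equal. This is impossible, since they are nonempty and disjoint. ∎

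If a design has $q$ unbalanced groups, Lemma 10 gives a matching of $\mathcal H$ missing at most $uq$ points. This in turn gives a 3DM matching missing at most $3uq$ vertices. For an unsatisfiable formula, Lemma 8 yields $q=\Omega(N)$, and hence loss $\Omega(N)$. This completes the proof of Proposition 7 and of Theorem 2(b). ∎
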